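# COUPLING DIAGNOSTICS ARE VALID FOR GIBBS AND TUNED METROPOLIS SAMPLERS ON LOG-CONCAVE DENSITIES

Claude

*Autonomous unpublished manuscript*

Start two copies of a Markov chain independently, from a law having a density with respect to the target, and give one of them a head start of $n$ iterations. Suppose that they can be coupled so as to meet within $n$ more iterations with probability at least $1-\varepsilon$. In general this does not imply convergence, since both may be caught in the same mode. We show that, for a log-concave target on $\mathbb R^d$, it bounds the total variation error after $n$ iterations. For Gibbs and hit-and-run samplers making $k$ conditional draws per iteration, the error is at most $Cd(k^2\varepsilon)^{1/3}$, with no other assumption on the target. For Gaussian random walk Metropolis with acceptance rate at least $\alpha$, it is at most $C_\alpha\varepsilon^{1/3}$ in every dimension. A dimension-free bound also holds for the random scan Gibbs sampler when the log-density is twice continuously differentiable and the full conditionals are well conditioned. These bounds yield a stopping rule with a finite-sample guarantee. The proofs use the recently established Kannan–Lovász–Simonovits inequality. We do not bound the meeting time of any particular coupling.

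*Key words and phrases.* Convergence diagnostics, coupling, Gibbs sampler, isoperimetry, log-concavity, metastability.

**1. Introduction.** The output of a Markov chain Monte Carlo (MCMC) sampler describes the region that the sampler has visited. Convergence also depends on the mass of the region that it has not visited. Asmussen, Glynn and Thorisson (1992) show that stationarity cannot be detected by any universal method, and recommend working with particular classes of problems. Bhatnagar, Bogdanov and Mossel (2010) and Smola (2026) give further impossibility results.

Brooks (1998) proposes the log-concave densities as such a class. He bounds the mass outside the convex hull of the sample path by extrapolating the log-density. As he explains, the number of points required grows at least exponentially with dimension. This leaves open whether log-concavity allows a standard sampler to certify, from a moderate amount of output, that it has missed nothing. We answer this question for Gibbs samplers, and for Gaussian random walk Metropolis with a nonnegligible acceptance rate.

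Throughout, the target $\pi$ is a probability measure on $\mathbb R^d$ with a log-concave density, which we take to be upper semicontinuous. The kernel $P$ leaves $\pi$ invariant, and $\|p-q\|=\sup_B|p(B)-q(B)|$. We first say what it means for a chain to look as if it had converged.

DEFINITION 1. A probability measure $q\ll\pi$ is an *$(n,\varepsilon)$-apparent equilibrium*, where $n\ge1$ and $\varepsilon>0$, if
$$\varepsilon_n(q):=\int\|P^n(x,\cdot)-q\|\,q(dx)\le\varepsilon .$$

Thus a chain started at a typical point of $q$ forgets that point within $n$ iterations and is again distributed nearly as $q$. The condition is necessary for convergence on this time scale, since $\varepsilon_n(q)\le 2\|q-\pi\|+\varepsilon_n(\pi)$. Without log-concavity it is not sufficient: either component of a well-separated mixture is an apparent equilibrium for a local sampler.

The condition can be checked by coupling, as we explain in Section 7. Coupling diagnostics go back to Johnson (1996). His bound, like that of Sixta, Rosenthal and Brown (2023), involves a constant comparing the initial law with the target, and this constant is usually unknown. Biswas, Jacob and Vanetti (2019) remove it by running one chain ahead of the other. Their bound is the expectation of an unbounded function of the meeting time, which a finite sample cannot bound from above. In their Section 2.2.2, 1000 replications on a bimodal target give a misleading answer.

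We show that, under log-concavity, a single probability can take the place of that expectation. Every $(n,\varepsilon)$-apparent equilibrium $q$ satisfies the following bounds.

| Sampler | Further assumption | Bound on $\Vert q-\pi\Vert$ |
|---|---|---|
| Gibbs, block Gibbs or hit-and-run, with $k$ draws per iteration | none | $Cd\,(k^2\varepsilon)^{1/3}$ |
| Single-site Gibbs with uniform random scan | $C^2$ log-density, full conditionals with condition number $\kappa$ | $C\sqrt\kappa\,\varepsilon$ |
| Gaussian random walk Metropolis | acceptance rate at least $\alpha$ under $q$ | $C_\alpha\varepsilon^{1/3}$ |

Here and below, $C$ and $c$ are positive universal constants, while $C_\alpha$ and $c_\alpha$ depend only on $\alpha$. Their values may change from line to line.

None of these bounds involves $n$, the covariance of $\pi$ or the quality of the starting distribution. We know of no earlier bounds of this kind for these samplers. The mixing estimates of Lovász and Vempala (2007), Andrieu, Lee, Power and Wang (2024), Ascolani, Lavenant and Zanella (2024) and Kook and Vempala (2026) require global information about $\pi$ and the start. A diagnostic has to do without such information. The closest ideas come from diffusions, where convexity is known to turn concentration into the absence of bottlenecks; see Ledoux (2004) and Milman (2009).

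Section 2 describes the argument on the line. Sections 3 and 4 develop its two parts in general dimensions, and Sections 5 and 6 apply them to the samplers. Section 7 gives the stopping rule. The longer proofs are in the Appendix.

**2. The method in one dimension.** Let $f$ be an unnormalized log-concave density on $\mathbb R$. Let $[a,b]$ have length $\ell$ and mass $M$, and suppose that $\lambda=\ell f(b)/M\in(0,1)$. Some point of the interval has density at least $M/\ell$. Extending the chord of $\log f$ from that point through $b$, as in Brooks (1998), gives
$$\frac1M\int_b^\infty f(x)\,dx\le\frac{\lambda}{\log(1/\lambda)}.\tag{1}$$
The unexplored mass is therefore small when the width of the explored region, multiplied by the relative density on its boundary, is small.

The following heuristic explains why a coupling should detect this. A walk with unit steps that forgets its position in $[a,b]$ within $n$ iterations must have $\ell\lesssim\sqrt n$. In the same time it loses a fraction of order $\sqrt n f(b)/M$ of its mass across $b$. If this fraction is at most $\varepsilon$, then $\lambda\lesssim\varepsilon$, and $n$ cancels.

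In general dimensions the explored region need not be convex, and its diameter is too crude a measure of its width. Moreover, the step length of a Gibbs sampler varies with position in an unknown way. We now deal with these difficulties.

**3. The explored region.** We first show that an apparent equilibrium is close to the target conditioned on some set. Log-concavity is not used in this section. Write $\pi_S=\pi(\cdot\mid S)$.

LEMMA 1. *If $q$ is an $(n,\varepsilon)$-apparent equilibrium and $\varepsilon\le1/24$, then there is a set $S$ with $\|q-\pi_S\|\le20\varepsilon$ and $\varepsilon_n(\pi_S)\le28\varepsilon$.*

PROOF. Let $\rho=dq/d\pi$ and $r(x,y)=\rho(y)/\rho(x)$. By invariance, $\int r\,q(dx)P^n(x,dy)\le1$, and so $\int\min(r,3)\,d(q\otimes q)\le1+3\varepsilon$. By symmetry,
$$\int\{\min(r,3)+\min(1/r,3)-2\}\,d(q\otimes q)\le6\varepsilon .$$
The integrand is nonnegative, and is at least $1/2$ when $r\notin(1/2,2)$. Hence there is a $t>0$ for which $S=\{t/2<\rho<2t\}$ has $q(S)\ge1-12\varepsilon$.

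Since $1/2\le q(S)\le2t\pi(S)$, we have $\pi_S\le8q$. Therefore $\int\|P^n(x,\cdot)-q\|\,\pi_S(dx)\le8\varepsilon$. Invariance also gives $\pi_SP^n\le\pi/\pi(S)$. For every $B$, it follows that
$$q(B)\le12\varepsilon+q(B\cap S)\le20\varepsilon+\pi_SP^n(B\cap S)\le20\varepsilon+\pi_S(B).$$
This proves the first claim, and the second follows by the triangle inequality. □

Fix this set $S$ and put $\mu=\pi/\pi(S)$, so that $\mu(S)=1$. Then
$$\|q-\pi\|\le20\varepsilon+\mu(\mathbb R^d)-1,\tag{2}$$
and our task is to bound the total mass of $\mu$. Norms and inner products of functions refer to $\mu$.

Suppose that $P=P_1\cdots P_k$, where each $P_j$ is reversible and positive semidefinite on $L^2(\mu)$. Put $\theta=k^2\varepsilon$ and define
$$Q(dx,dy)=\sum_j\mu(dx)P_j(x,dy),\qquad \mathcal E_j(h)=\langle h,(I-P_j)h\rangle,$$
$$\mathcal E(h)=\sum_j\mathcal E_j(h)=\frac12\int|h(x)-h(y)|^2\,dQ .$$
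We measure the width of a probability measure $p$ by
$$\Delta_p(u)=\iint\{1-\cos u\cdot(x-y)\}\,p(dx)\,p(dy),\qquad u\in\mathbb R^d .$$
Unlike the covariance, this changes little under a small perturbation in total variation.

Part (a) of the next lemma says that little mass leaves $S$. Part (c) says that $S$ is narrow, and is a localized form of the Markov type inequality of Ball (1992).

LEMMA 2. (a) *There is a function $g:\mathbb R^d\to[0,1]$ with $\int g\,d\mu=1$, $\|g-1_S\|_1\le C\theta$ and $n\mathcal E(g)\le C\theta$.*

(b) *If $h$ is complex valued and $|h|\le1$, then*
$$\iint|h(x)-h(y)|^2\,\pi_S(dx)\,\pi_S(dy)\le4n\mathcal E(h)+C\varepsilon .$$

(c) *For $w:\mathbb R^d\to[0,1]$, let $H_w=\int\min\{w(x),w(y)\}(x-y)(x-y)'\,dQ$. Then*
$$\Delta_{\pi_S}(u)\le C\Big\{\varepsilon+n\mathcal E(w)+\int_S(1-w)\,d\mu\Big\}+2n\,u'H_wu .$$

PROOF. For real $h$ we have
$$2\langle h,h-P^th\rangle=\|h-P^th\|_2^2+\big(\|h\|_2^2-\|P^th\|_2^2\big),\tag{3}$$
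and both terms on the right are nonnegative. Write $P^t=A_1\cdots A_N$, where $N=tk$ and each $A_i$ is one of the $P_j$. Put $h_i=A_{i+1}\cdots A_Nh$, so that $h-P^th=\sum_i(I-A_i)h_i$. Since $0\le A_i\le I$,
$$\|h_i-h_{i-1}\|_2^2\le\langle h_i,(I-A_i)h_i\rangle\le\|h_i\|_2^2-\|h_{i-1}\|_2^2 .\tag{4}$$
By Cauchy–Schwarz, $\langle h,h-P^th\rangle^2\le t\mathcal E(h)(\|h\|_2^2-\|P^th\|_2^2)$. With (3), this gives
$$\langle h,h-P^th\rangle\le2t\,\mathcal E(h).\tag{5}$$

For (a), note that $\langle1_S,1_S-P^n1_S\rangle=\pi_SP^n(S^c)\le28\varepsilon$. By (3), there is a $t<n$ for which $g=P^t1_S$ satisfies $\|g\|_2^2-\|Pg\|_2^2\le56\varepsilon/n$. Let $g_j=P_{j+1}\cdots P_kg$. By (4),
$$\sum_j\mathcal E_j(g_j)\le56\varepsilon/n,\qquad\|g-g_j\|_2^2\le56k\varepsilon/n .$$
As $\mathcal E_j(g)\le2\mathcal E_j(g_j)+2\|g-g_j\|_2^2$, we obtain $n\mathcal E(g)\le C\theta$.

Next, (3) and (5) give $\|g-P^{n-t}g\|_2^2\le C\theta$ and $\|P^n1_S-1_S\|_2^2\le56\varepsilon$. Hence $\|g-1_S\|_2^2\le C\theta$. Finally, $|g-1_S|=|g-1_S|^2+g(1-g)$, and $\int g(1-g)\,d\mu=1-\|g\|_2^2\le56\varepsilon$.

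For (b), replace $\pi_S\otimes\pi_S$ by $\pi_S(dx)P^n(x,dy)$, at a cost of $C\varepsilon$. Then enlarge $\pi_S$ to $\mu$, and apply (5) to the real and imaginary parts of $h$.

For (c), apply (b) to $h(x)=w(x)e^{iu\cdot x}$. The left side is at least $2\Delta_{\pi_S}(u)-8\int_S(1-w)\,d\mu$. Also
$$|h(x)-h(y)|\le|w(x)-w(y)|+\min\{w(x),w(y)\}\,|u\cdot(x-y)|,$$
so that $\mathcal E(h)\le2\mathcal E(w)+u'H_wu$. □

**4. The tail bound in general dimensions.** We use the following inequality. If $p$ is a log-concave probability measure with covariance at most $\sigma^2I$, and $h$ is Lipschitz, then
$$\inf_{a\in\mathbb R}\int|h-a|\,dp\le C\sigma\int|\nabla h|\,dp .\tag{6}$$
This was conjectured by Kannan, Lovász and Simonovits (1995). Its $L^2$ form is Theorem 1.1 of the preprint of Bizeul, Klartag and Lehec (2026), which builds on a criterion of Song and Zhang. The two forms are equivalent by Ledoux (2004). The published bound of Klartag (2023) gives (6) with an extra factor $\sqrt{\log 2d}$. If only that bound is used, our three theorems hold with $\varepsilon\log2d$ in place of $\varepsilon$ in their conclusions.

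We cannot apply (6) to the target directly, because its covariance may come mostly from unexplored mass. The analogue of (1) that we need involves only the width of the explored part.

PROPOSITION 1. *There is a universal $\eta_0>0$ with the following property. Let $\nu$ be a finite measure with a log-concave density, let $\rho\ge0$ be Lipschitz with $\int\rho\,d\nu>0$, and let $p$ be the probability measure proportional to $\rho\nu$. If $\Sigma\ge0$ and $\Delta_p(u)\le\eta_0+u'\Sigma u$ for all $u$, then*
$$\inf_a\int|\rho-a|\,d\nu\le C\int|\Sigma^{1/2}\nabla\rho|\,d\nu .$$

The proof is given in the Appendix. For Gibbs samplers we use the following consequence.

COROLLARY 1. *Let $\nu$ be as above, let $G:\mathbb R^d\to[0,1]$ be Lipschitz, let $p_0$ be a probability measure and let $\Sigma\ge0$. Suppose that*
$$\int G(1-G)\,d\nu\le\eta,\qquad\|G\nu-p_0\|\le\eta,\qquad\Delta_{p_0}(u)\le\eta+u'\Sigma u\ \text{ for all }u .$$
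*Put $D=\int\nabla G'\Sigma\nabla G\,d\nu$ and $\delta=\eta+\sqrt{\eta D}$. If $\delta\le c$, then $\nu(\mathbb R^d)\le1+C\delta$.*

PROOF. Let $\chi(t)=\min\{1,(2t-1/2)_+\}$, $\rho=\chi(G)$ and $R=\{G>1/2\}$. Both $|\rho-G|$ and $|1_R-G|$ are at most $2G(1-G)$. Hence $|\nu(R)-1|\le C\eta$, and the normalization $p$ of $\rho\nu$ satisfies $\Delta_p(u)\le C\eta+u'\Sigma u$.

The gradient of $\rho$ vanishes almost everywhere outside $\{1/4<G<3/4\}$, a set of measure at most $C\eta$. Proposition 1 and Cauchy–Schwarz therefore give
$$\min\{\nu(R),\nu(R^c)\}=\inf_a\int|1_R-a|\,d\nu\le C\delta .$$
For small $\delta$, the minimum must be $\nu(R^c)$. □

**5. Gibbs samplers.**

5.1. *Arbitrary log-concave targets.* For a linear subspace $L$, let $P_L$ replace $x$ by a draw from $\pi$ conditioned on $x+L$. We call $P=P_1\cdots P_k$ a *Gibbs sampler with $k$ draws per iteration* if $P_j=\int P_L\,\zeta_j(dL)$, where $\zeta_1,\dots,\zeta_k$ are arbitrary fixed laws on subspaces. Each $P_L$ is an orthogonal projection in $L^2(\pi)$, so Section 3 applies.

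The case $k=1$ includes random scan Gibbs samplers with any blocks and selection probabilities, and hit-and-run with any law of directions. The usual systematic scan has $k=d$.

THEOREM 1. *Let $\pi$ be log-concave on $\mathbb R^d$, and let $P$ be a Gibbs sampler with $k$ draws per iteration. Every $(n,\varepsilon)$-apparent equilibrium $q$ satisfies*
$$\|q-\pi\|\le Cd\,(k^2\varepsilon)^{1/3}.$$

The proof is given in the Appendix. The target may have hard constraints, corners and arbitrarily strong correlations, so we have no lower bound on the step length.

We use a symmetry instead. A slight contraction of space toward a point of high density preserves every direction, and so increases the energy $\mathcal E$ by at most a constant factor. By Lemma 2(b), it must map either almost all or almost none of $S$ into $S$. Continuity excludes the second possibility. Averaging $g$ over such contractions then gives a Lipschitz function to which Corollary 1 applies.

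5.2. *Well-conditioned full conditionals.* The dimension disappears when each full conditional has a roughly constant scale.

THEOREM 2. *Let $\pi\propto e^{-V}$, with $V\in C^2(\mathbb R^d)$ convex. Suppose that there are $K_1,\dots,K_d>0$ and $\kappa\ge1$ such that, everywhere, $\partial_{ii}V\le K_i$ and the $i$th full conditional has variance at most $\kappa/K_i$. Let $P$ redraw one uniformly chosen coordinate from its full conditional. Every $(n,\varepsilon)$-apparent equilibrium $q$ satisfies*
$$\|q-\pi\|\le C\sqrt\kappa\,\varepsilon .$$

The proof is given in the Appendix. The hypothesis holds if $K_i/\kappa\le\partial_{ii}V\le K_i$ for all $i$. It places no bound on the condition number of the joint distribution. For example, every normal target has $\kappa=1$.

**6. Random walk Metropolis.** Let $f$ be proportional to the density of $\pi$, and let $\Gamma$ be positive definite. From $x$, this sampler proposes $x+Z$ with $Z\sim N(0,\Gamma)$, and accepts with probability $\min\{1,f(x+Z)/f(x)\}$. Let $a(x)$ be the expectation of this probability over $Z$.

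THEOREM 3. *Let $\pi$ be log-concave on $\mathbb R^d$, and let $P$ be Gaussian random walk Metropolis. If $q$ is an $(n,\varepsilon)$-apparent equilibrium and $\int a\,dq\ge\alpha>0$, then*
$$\|q-\pi\|\le C_\alpha\,\varepsilon^{1/3}.$$
*The constant does not depend on $d$, $n$, $\Gamma$ or $\pi$.*

The proof is given in the Appendix. No smoothness is assumed. The acceptance rate is taken under $q$, so it is the rate that the user observes. Part of the proof consists in excluding a large unexplored region on which nearly all proposals would be rejected.

**7. Implementation.** Fix an initial law $q_0\ll\pi$, and write $q_n=q_0P^n$. A *trial at lag $n$* is the following experiment of Biswas, Jacob and Vanetti (2019). Draw $X_0$ and $Y_0$ independently from $q_0$, and run $X$ alone for $n$ iterations. Given $(X_n,Y_0)$, generate $(X_{2n},Y_n)$ from any coupling of $P^n(X_n,\cdot)$ and $P^n(Y_0,\cdot)$. The trial *fails* if $X_{2n}\ne Y_n$. Jacob, O'Leary and Atchadé (2020) describe couplings of this kind for Gibbs and Metropolis samplers.

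Given $X_n$, the variable $Y_n$ has law $q_n$. The coupling inequality therefore gives
$$\varepsilon_n(q_n)\le\mathbb P(\text{the trial fails}).\tag{7}$$

Algorithm 1. *Certifying the burn-in.* Choose $\varepsilon,\delta\in(0,1)$. For Metropolis, also choose $\alpha\ge\varepsilon$. Set $j=1$.

STEP 1. Run $N_j=\lceil12\varepsilon^{-1}\log(4j^2/\delta)\rceil$ independent trials at lag $n=2^j$.

STEP 2. For Metropolis, make one fresh proposal from each $X_n$, and record whether it is accepted.

STEP 3. Stop and report $n$ if at most $\varepsilon N_j/2$ trials failed and, for Metropolis, at least $2\alpha N_j$ proposals were accepted. Otherwise increase $j$ by one and return to Step 1.

COROLLARY 2. *Consider a target and sampler as in Theorem 1, 2 or 3. The probability that Algorithm 1 reports an $n$ for which $\|q_n-\pi\|$ exceeds the bound of that theorem is at most $\delta$.*

*If the failure probability at lag $2^j$ is at most $\varepsilon/4$ and, for Metropolis, $\int a\,dq_{2^j}\ge4\alpha$, then the algorithm stops by stage $j$ with probability at least $1-\delta$.*

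PROOF. Suppose that the bound is exceeded at $n=2^j$. By (7), either the failure probability exceeds $\varepsilon$ or, for Metropolis, the acceptance rate is below $\alpha$. Chernoff's inequalities bound the probability of stopping at this stage by $e^{-\varepsilon N_j/8}\le\delta/(4j^2)$. Summing over $j$ proves the first claim. Under the conditions of the second claim, each test in Step 3 is failed with probability at most $e^{-\varepsilon N_j/12}\le\delta/4$. □

For a total variation error of $\eta$, the number of trials per stage is thus of order $d^3k^2\eta^{-3}$, $\sqrt\kappa\,\eta^{-1}$ and $C_\alpha\eta^{-3}$ in the three cases, multiplied by $\log(4j^2/\delta)$.

**8. Discussion.** For the samplers above, log-concavity allows the unexplored mass to be bounded from the behavior of the chain alone. The number of trials per stage is polynomial in the dimension for every Gibbs sampler with polynomially many draws per iteration. It is independent of the dimension in Theorems 2 and 3. Since the conclusion is in total variation, it bounds the mass outside any region in terms of the probability that $X_n$ falls outside it.

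There are several limitations. The stopping rule is only as fast as the coupling supplied to it. A poor coupling delays stopping, although it cannot invalidate the certificate. The constants are universal, but we have not computed them, and numerical values would be needed to run Algorithm 1 at a prescribed accuracy. We do not know whether the factor $d$ in Theorem 1 is necessary, or whether the exponent $1/3$ can be improved. Finally, Langevin and Hamiltonian proposals depend on the gradient of the target, and our arguments do not cover them.

## APPENDIX

**Proofs of theorems.** Two lemmas are needed for Proposition 1. The first shows that a log-concave measure can be made narrow in every direction without being changed on a large ellipsoid.

LEMMA A.1. *There is a universal $c_1\in(0,1)$ with the following property. Let $\nu$ be a finite measure with a log-concave density, whose support contains $0$, and let $r>0$. Then one of the following holds.*

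(i) *The normalization of $\nu$ has covariance at most $2r^2I$.*

(ii) *There are a matrix $A\ge0$ of trace one and a log-concave measure $\nu_1\le\nu$ which agrees with $\nu$ on $E=\{x:x'Ax\le r^2\}$. The normalization of $\nu_1$ has covariance at most $2r^2I/c_1$ and gives mass at least $c_1$ to $E^c$.*

PROOF. On the cone of positive semidefinite matrices, consider
$$\Psi(B)=\log\int e^{-x'Bx}\,\nu(dx)+2r^2\operatorname{tr}B .$$
This is continuous, and $\Psi(B)\ge\log\nu\{|x|\le r\}+r^2\operatorname{tr}B$. It therefore has a minimizer $B_0$. Let $p_*$ be the log-concave probability measure proportional to $e^{-x'B_0x}\nu$. Differentiating in the directions $uu'$ gives $\int xx'\,dp_*\le2r^2I$. If $B_0=0$, then (i) holds.

Otherwise put $\tau=\operatorname{tr}B_0$ and $A=B_0/\tau$. The derivative of $\Psi(tB_0)$ vanishes at $t=1$, so $\int x'Ax\,dp_*=2r^2$. By the lemma of Borell (1974), the $L^4$ norm of a seminorm under a log-concave probability measure is at most $C$ times its $L^2$ norm. The Paley–Zygmund inequality now gives $p_*(E^c)\ge c_1$.

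Define
$$\nu_1(dx)=\exp\{-\tau(x'Ax-r^2)_+\}\,\nu(dx).$$
This measure is log-concave, is at most $\nu$ and equals $\nu$ on $E$. It is also proportional to $hp_*$, where $h=\exp\{-\tau(r^2-x'Ax)_+\}$. As $h\le1$, with equality on $E^c$, we have $c_1\le\int h\,dp_*\le1$. The normalization of $\nu_1$ is therefore at most $p_*/c_1$, and gives mass at least $c_1$ to $E^c$. □

LEMMA A.2. *Let $p$ be a probability measure and $0<\eta<1/20$. If $\Delta_p(u)\le\eta+|u|^2$ for all $u$, then there is a bounded set $B$ with $p(B)\ge1-20\eta$ and*
$$\int_B(x-m)(x-m)'\,p(dx)\le(8/\eta)I,$$
*where $m$ is the mean of $p(\cdot\mid B)$.*

PROOF. Let $A\ge0$ have trace one, and write $|z|_A^2=z'Az$. Averaging the hypothesis over $u\sim N(0,\eta A)$ gives
$$\int\{1-\exp(-\eta|x-y|_A^2/2)\}\,d(p\otimes p)\le2\eta .$$
Hence $|x-y|_A^2\le2/\eta$ with probability at least $1-4\eta$.

Choose a bounded set $\Omega$ with $p(\Omega)^2\ge1-\eta$. Let $\mathcal W$ consist of the functions $w(x,y)\in[0,1]$ which vanish outside $\Omega^2$ and satisfy $\int w\,d(p\otimes p)\ge1-5\eta$. This set is convex and weakly compact in $L^2(p\otimes p)$. For each $A$, some $w\in\mathcal W$ has
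$$\int w(x,y)\,|x-y|_A^2\,d(p\otimes p)\le2/\eta .$$
The integral is continuous and bilinear in $(w,A)$. By the minimax theorem, a single $w$ works for every $A$.

Let $B=\{x:\int w(x,y)\,p(dy)\ge3/4\}$, so that $p(B)\ge1-20\eta$. For a unit vector $u$, put $\psi(x)=\int w(x,y)\{u\cdot(x-y)\}^2\,p(dy)$. Then $\int\psi\,dp\le2/\eta$. If $x,z\in B$, then $\int\min\{w(x,y),w(z,y)\}\,p(dy)\ge1/2$, and therefore
$$\{u\cdot(x-z)\}^2\le4\psi(x)+4\psi(z).$$
Integration over $B\times B$ completes the proof. □

PROOF OF PROPOSITION 1. Take $\eta_0=c_1/84$. By approximation and a linear change of variables, we may assume that $\Sigma=I$. Apply Lemma A.2 with $\eta=\eta_0$. The point $m$ lies in the convex support of $\nu$, and we take it as the origin. Now apply Lemma A.1 with $r^2=8/\eta_0^2$. In case (i), the result is (6).

In case (ii), Markov's inequality gives $p(E^c)\le21\eta_0=c_1/4$. Put $M=\int\rho\,d\nu$, and let $a$ be real. If $a\nu_1(E)\le M/2$, then
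$$\int_E|\rho-a|\,d\nu_1\ge Mp(E)-M/2\ge M/4 .$$
Otherwise $a\nu_1(E^c)\ge c_1M/2$, and
$$\int_{E^c}|\rho-a|\,d\nu_1\ge c_1M/2-Mp(E^c)\ge c_1M/4 .$$
Applying (6) to $\nu_1$ therefore gives
$$M\le C\int|\nabla\rho|\,d\nu_1\le C\int|\nabla\rho|\,d\nu .$$
The choice $a=0$ in the statement finishes the proof. □

In each of the remaining proofs we may assume that the quantity multiplying the constant in the theorem is sufficiently small, since otherwise the assertion is trivial. The set $S$, the measure $\mu$ and the function $g$ are those of Section 3.

For Theorem 1, write the density of $\mu$ as a multiple of $e^{-V}$, where $V\ge0$ and $V(x_*)=0$ at a mode $x_*$. Define the contractions
$$T_{s,y}(x)=(1-s)x+sy .$$
For bounded $h$, we always choose a bounded version of $P_Lh$ that is constant on every translate of $L$.

LEMMA A.3. *Let $V(y)\le d$, $0\le s\le1/(2d)$ and $T=T_{s,y}$. For every $h\ge0$,*
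$$\int h(Tx)\,e^{sV(x)}\,\mu(dx)\le e^{3sd}\int h\,d\mu .\tag{8}$$
*For the samplers of Theorem 1, and $\theta\le c$, we also have*
$$n\mathcal E(g\circ T)\le C\theta,\qquad\int_S(1-g\circ T)\,d\mu\le C\theta .$$

PROOF. Convexity gives $e^{-(1-s)V(x)}\le e^{sd}e^{-V(Tx)}$. A change of variables and the bound $(1-s)^{-d}\le e^{2sd}$ prove (8).

The function $(P_Lg)\circ T$ is constant on translates of $L$, and $P_L$ is the orthogonal projection onto such functions. Hence
$$\|g\circ T-P_L(g\circ T)\|_2^2\le\|(g-P_Lg)\circ T\|_2^2\le e^{3/2}\|g-P_Lg\|_2^2 .$$
Since $\mathcal E(h)=\sum_j\int\|h-P_Lh\|_2^2\,\zeta_j(dL)$, the energy bound follows.

By (8), we also have $\|g\circ T-1_S\circ T\|_1\le C\theta$. Put $z(s)=\pi_S(T_{s,y}^{-1}S)$. Lemma 2(b), applied to $g\circ T$, now shows that
$$z(s)\{1-z(s)\}\le C\theta,\qquad0\le s\le1/(2d).$$
The function $z$ is continuous, because dilations and translations act continuously on Lebesgue integrable functions. Also $z(0)=1$. For small $\theta$, it cannot take the value $1/2$, and so $z(s)\ge1-C\theta$ throughout. The last claim follows. □

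We shall average over a family of centers $y$. The next lemma provides a family that extends far enough in every direction.

LEMMA A.4. *Suppose that some probability measure $p$ has covariance $I$ and $\int V^2\,dp\le Cd^2$. Then there are an integer $m$, a point $y_0$ and a $d\times m$ matrix $B$ such that*
$$BB'\ge(c/d)I,\qquad V(y_0+Bt)\le d\quad\text{for all }t\in[0,1]^m .$$

PROOF. We use the theorem of Batson, Spielman and Srivastava (2012). For any finite family of vectors $\xi_i\in\mathbb R^N$, it provides weights $b_i\ge0$, at most $4N$ of them nonzero, such that
$$\sum\xi_i\xi_i'\le\sum b_i\xi_i\xi_i'\le9\sum\xi_i\xi_i' .$$

Let $X$ and $Z$ be independent with law $p$, and put
$$\xi=\big(X-Z,\ 1+\{V(X)+V(Z)\}/d\big)\in\mathbb R^{d+1}.$$
The matrix $\mathbb E\xi\xi'$ is a finite convex combination of possible values of $\xi\xi'$. We therefore obtain $m\le4(d+1)$ pairs $(x_j,z_j)$ and weights $b_j>0$ with
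$$\sum b_j(x_j-z_j)(x_j-z_j)'\ge2I,\qquad\sum b_j\tau_j^2\le C,$$
where $\tau_j=1+\{V(x_j)+V(z_j)\}/d$.

By Cauchy–Schwarz, $\Lambda=\sum\sqrt{b_j}\,\tau_j\le C\sqrt d$. Put $\lambda_j=\sqrt{b_j}/\Lambda$, so that $\sum\lambda_j\le\sum\lambda_j\tau_j=1$. Define $y_0$ and $B$ by
$$y_0+Bt=\Big(1-\sum\lambda_j\Big)x_*+\sum\lambda_j\{t_jx_j+(1-t_j)z_j\}.$$
Convexity gives $V(y_0+Bt)\le d\sum\lambda_j\tau_j=d$. The columns of $B$ are $\lambda_j(x_j-z_j)$, and so $BB'\ge2I/\Lambda^2$. □

PROOF OF THEOREM 1. We first choose coordinates. Let $w=g\circ T_{1/(2d),x_*}$. By Lemma A.3,
$$\int w\,d\mu\ge1/2,\qquad\int we^{V/(2d)}\,d\mu\le e^{3/2}.$$
The probability measure $p$ proportional to $w\mu$ therefore has $\int V^2\,dp\le Cd^2$. Its covariance is finite and nonsingular. The theorem is invariant under affine changes of variables, so we may assume that $p$ has mean $0$ and covariance $I$.

Let $\Pi_L$ be the orthogonal projection of $\mathbb R^d$ onto $L$, and put $\Pi=\sum_j\int\Pi_L\,\zeta_j(dL)$. A move of $P_L$ from $x$ to $y$ has $x-y\in L$. Thus
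$$\min\{w(x),w(y)\}\{u\cdot(x-y)\}^2\le2w(x)(\Pi_Lu\cdot x)^2+2w(y)(\Pi_Lu\cdot y)^2 .$$
Both marginals of $\mu(dx)P_L(x,dy)$ equal $\mu$, so integration gives $H_w\le C\Pi$. Lemmas 2(c) and A.3 yield
$$\Delta_{\pi_S}(u)\le C\theta+Cn\,u'\Pi u .\tag{9}$$

Next we smooth $g$. Take $y_0$ and $B$ from Lemma A.4. Let $U$ have density $\omega(t)=\prod_j30t_j^2(1-t_j)^2$ on $[0,1]^m$. When extended by zero, $\omega$ is continuously differentiable, and $\mathbb E\{b\cdot\nabla\log\omega(U)\}^2=40|b|^2$ for all $b$. Put $Y=y_0+BU$ and $s=\theta^{1/3}$, which we may assume is at most $1/(2d)$. Define
$$G(x)=\mathbb E\,g(T_{s,Y}x).$$
Lemma A.3 gives $\int_S(1-G)\,d\mu\le C\theta$ and $\int G\,d\mu\le e^{3sd}$. Hence
$$\|G-1_S\|_1=\int G\,d\mu-1+2\int_S(1-G)\,d\mu\le Csd .\tag{10}$$

For a unit vector $v$, let $b=B'(BB')^{-1}v$, so that $Bb=v$ and $|b|^2\le Cd$. A shift of $x$ along $v$ can be transferred to a shift of $U$ along $b$. For any bounded measurable $h$, this gives
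$$\partial_v\,\mathbb E\,h(T_{s,Y}x)=-\frac{1-s}{s}\,\mathbb E\{h(T_{s,Y}x)\;b\cdot\nabla\log\omega(U)\}.$$
In particular, $G$ is Lipschitz. If $v\in L$, the left side vanishes for $h=P_Lg$. Taking $h=g-P_Lg$, using Cauchy–Schwarz and maximizing over unit vectors $v\in L$, we obtain
$$|\Pi_L\nabla G(x)|^2\le Cds^{-2}\,\mathbb E\,(g-P_Lg)^2(T_{s,Y}x).$$
Integrate over $x$ using (8), and then over $L$. The result is
$$n\int\nabla G'\,\Pi\,\nabla G\,d\mu\le Cds^{-2}\,n\mathcal E(g)\le Cds^{-2}\theta=Csd .\tag{11}$$

By (9), (10) and (11), Corollary 1 applies with $\nu=\mu$, $p_0=\pi_S$, $\Sigma=Cn\Pi$, $\eta=Csd$ and $D\le Csd$. Hence $\mu(\mathbb R^d)\le1+Cd\theta^{1/3}$, and (2) completes the proof. □

For Theorem 2 we need a special case of the tensorization inequality of Ascolani, Lavenant and Zanella (2024). We include a short proof.

LEMMA A.5. *Let $p\propto e^{-U}$, with $U\in C^2(\mathbb R^d)$, $\nabla^2U\ge I$ and $\partial_{ii}U\le2$ for all $i$. If $h,h_1,\dots,h_d$ are bounded and $h_i$ does not depend on $x_i$, then*
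$$\operatorname{Var}_p(h)\le2\sum_i\int(h-h_i)^2\,dp .$$

PROOF. For $\psi\in C_c^\infty$, put $\xi_i=-\partial_{ii}\psi+\partial_iU\,\partial_i\psi$ and $\xi=\sum\xi_i$. Integration by parts gives $\int h_i\xi_i\,dp=0$, together with
$$\sum_i\int\xi_i^2\,dp=\sum_i\int\{(\partial_{ii}\psi)^2+\partial_{ii}U(\partial_i\psi)^2\}\,dp,$$
$$\int\xi^2\,dp=\int\Big\{\sum_{i,j}(\partial_{ij}\psi)^2+\nabla\psi'\,\nabla^2U\,\nabla\psi\Big\}\,dp .$$
The first expression is at most twice the second. Therefore
$$\Big(\int h\xi\,dp\Big)^2=\Big(\sum_i\int(h-h_i)\xi_i\,dp\Big)^2\le2\int\xi^2\,dp\;\sum_i\int(h-h_i)^2\,dp .$$
The functions $\xi$ are dense among the mean-zero functions in $L^2(p)$; see Cordero-Erausquin, Fradelizi and Maurey (2004). This proves the claim. □

PROOF OF THEOREM 2. Rescale the coordinates so that every $K_i=1$. Here $k=1$ and $\theta=\varepsilon$. We have $n\ge d$, since otherwise $P^n(x,\cdot)$ is singular with respect to Lebesgue measure and $\varepsilon_n(q)=1$.

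Let $R_i$ redraw the $i$th coordinate, and let $m_i$ be the mean of its full conditional, which is the same before and after the move. We have
$$\min\{g(x),g(y)\}(x_i-y_i)^2\le2g(x)(y_i-m_i)^2+2g(y)(x_i-m_i)^2 .$$
By reversibility, the right side has integral at most $4\kappa$ under $\mu(dx)R_i(x,dy)$. Thus $H_g\le(4\kappa/d)I$, and Lemma 2(c) gives
$$\Delta_{\pi_S}(u)\le C\varepsilon+C\kappa(n/d)|u|^2 .\tag{12}$$

Let $\gamma=N(0,I)$, $\nu=\mu*\gamma$ and $p_0=\pi_S*\gamma$. The measure $\nu$ is log-concave and has the same total mass as $\mu$. Since $\Delta_{p_0}(u)\le\Delta_{\pi_S}(u)+|u|^2$ and $\kappa n/d\ge1$, the bound (12) also holds for $p_0$.

Let $p_y$ be the probability measure proportional to $e^{-|x-y|^2/2}\mu(dx)$, and put $G(y)=\int g\,dp_y$. Then $\int p_y\,\nu(dy)=\mu$ and $G\nu=(g\mu)*\gamma$. In particular, $\|G\nu-p_0\|\le C\varepsilon$. Lemma A.5, with $h=g$ and $h_i=R_ig$, gives
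$$\int\operatorname{Var}_{p_y}(g)\,\nu(dy)\le2\sum_i\|g-R_ig\|_2^2=2d\,\mathcal E(g)\le C\varepsilon d/n .\tag{13}$$
It follows that
$$\int G(1-G)\,d\nu=\int g(1-g)\,d\mu+\int\operatorname{Var}_{p_y}(g)\,\nu(dy)\le C\varepsilon .$$

The potential of $p_y$ has Hessian at least $I$, so its covariance is at most $I$ by Brascamp and Lieb (1976). As $\nabla G(y)=\operatorname{Cov}_{p_y}(g,x)$, we obtain $|\nabla G(y)|^2\le\operatorname{Var}_{p_y}(g)$. By (12) and (13), Corollary 1 applies with $\eta=C\varepsilon$ and $D\le C\kappa\varepsilon$. Thus $\mu(\mathbb R^d)\le1+C\sqrt\kappa\,\varepsilon$, and (2) completes the proof. □

For Theorem 3, make a linear change of variables so that $Z\sim N(0,I)$, with density $\varphi$. Let $f$ be the density of $\mu$. We temporarily discard the mass from which it is hard to move. This device, and the three-set argument below, follow Kannan, Lovász and Simonovits (1997) and Lovász and Vempala (2007).

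For $t>0$ and $0<\beta<1$, define
$$b(x,t)=\mathbb P\{f(x+Z)\ge t\},\qquad f_\beta(x)=\sup\{t\in(0,f(x)]:b(x,t)\ge\beta\},$$
with $\sup\emptyset=0$. The supremum is attained when it is positive. Let $\mu_\beta\le\mu$ have density $f_\beta$, and let $M(\beta)$ be its total mass.

LEMMA A.6. *Each $f_\beta$ is log-concave. If $M(\alpha/4)\ge\alpha/2$ and $M(\alpha/8)\le2$, then*
$$\mu(\mathbb R^d)\le M(\beta)+C_\alpha\beta^{3/4},\qquad0<\beta<1/2 .$$

PROOF. Let $\Phi$ be the standard normal distribution function. Ehrhard (1983) shows that $\Phi^{-1}(\mathbb P\{Z\in K\})$ is concave under Minkowski combinations of convex sets $K$. By the log-concavity of $f$, the set
$$\{(x,v,z):e^{-v}\le f(x),\ b(x,e^{-v})\ge\Phi(-z)\}$$
is therefore convex. Fixing $z$ proves the first claim.

Marginals of log-concave functions are log-concave [Prékopa (1973)]. Integrating $e^{-v}$ over $(x,v)$ in the set above shows that $M(\Phi(-z))$ is log-concave in $z$. The same argument applies to $N(\Phi(-z))$, where
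$$\tilde b(y,t)=\mathbb P\{f(y+Z/\sqrt2)\ge t\},\qquad N(\beta)=\operatorname{Leb}\{(y,t):t>0,\ \tilde b(y,t)\ge\beta\}.$$

Both functions of $z$ are nondecreasing. For a nondecreasing log-concave function, a positive lower bound at one point and an upper bound at a later point give an exponential bound on its growth. The hypotheses thus give $M(\Phi(-z))\le C_\alpha e^{C_\alpha z_+}$. Since $b(x,t)=\mathbb E\,\tilde b(x+Z/\sqrt2,t)$, Fubini's theorem shows that
$$\iint\tilde b^2\,dy\,dt=\iint_{0<t\le f(x)}b\,dx\,dt=\int_0^1M(\beta)\,d\beta\le C_\alpha .$$
In particular, $N(\alpha/16)\le C_\alpha$.

If $b(x,t)\ge\beta$, then $\tilde b(x+Z/\sqrt2,t)\ge\beta/2$ with probability at least $\beta/2$. If $b(x,t)<\beta$, then $\tilde b(x+Z/\sqrt2,t)<2\beta$ with probability at least $1/2$. Integrating these two statements over $0<t\le f(x)$ gives
$$\tfrac12\beta M(\beta)\le\iint\tilde b\,1\{\tilde b\ge\beta/2\}\le N(\beta/2),$$
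$$\tfrac12\{\mu(\mathbb R^d)-M(\beta)\}\le\iint\tilde b\,1\{\tilde b<2\beta\}\le\int_0^{2\beta}N(r)\,dr .\tag{14}$$
The first inequality yields $N(\alpha/8)\ge\alpha^2/16$. Hence $N(\Phi(-z))\le C_\alpha e^{C_\alpha z_+}$. As $\Phi(-z)\le e^{-z^2/2}$ for $z\ge0$, we conclude that $N(r)\le C_\alpha r^{-1/4}$. Substitution in (14) completes the proof. □

PROOF OF THEOREM 3. The kernel $\min\{f(x),f(y)\}\varphi(x-y)$ is a product of positive semidefinite kernels, and rejection adds a nonnegative diagonal term. Hence $P$ is positive semidefinite, and Section 3 applies with $k=1$. Every move is either $Z$ or $0$, so $H_g\le I$. Lemma 2(c) gives
$$\Delta_{\pi_S}(u)\le C\varepsilon+2n|u|^2 .\tag{15}$$

We first find a set close to $S$ with a small flow out of it. Let $\chi$ be as in the proof of Corollary 1, and let $J$ be the set of pairs with $\chi(g(x))\ne\chi(g(y))$. For such a pair, either one point lies in $\{1/4<g<3/4\}$ or $|g(x)-g(y)|\ge1/2$. Lemma 2(a) therefore gives $Q(J)\le C\varepsilon$. By Cauchy–Schwarz,
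$$\int_{1/4}^{3/4}Q(\{g>t\}\times\{g\le t\})\,dt\le\int_J|g(x)-g(y)|\,dQ\le C\varepsilon/\sqrt n .$$
Thus some $R=\{g>t\}$, with $1/4<t<3/4$, satisfies
$$Q(R\times R^c)\le C\varepsilon/\sqrt n,\qquad\mu(R\triangle S)\le C\varepsilon .\tag{16}$$

Fix $\beta\le\alpha/4$ with $\varepsilon\beta^{-3/2}\le c_\alpha$, where $c_\alpha$ is sufficiently small. We have
$$a(x)f(x)=\int_0^{f(x)}b(x,t)\,dt\le f_\beta(x)+\beta f(x).$$
Lemma 1 and (16) give $\int_Ra\,d\mu\ge\alpha-C\varepsilon$, and hence
$$\mu_\beta(R)\ge\alpha/2 .\tag{17}$$

When $f_\beta(x)>0$, the event $\{f(x+Z)\ge f_\beta(x)\}$ has probability at least $\beta$. Let $e(x)$ be the probability that this event occurs and exactly one of $x$ and $x+Z$ lies in $R$. Partition $\{f_\beta>0\}$ into
$$A_1=R\cap\{e<\beta/4\},\qquad A_2=R^c\cap\{e<\beta/4\},\qquad A_3=\{e\ge\beta/4\}.$$
Off the diagonal, $Q$ has density $\min\{f(x),f(y)\}\varphi(x-y)$. Thus $\int e\,d\mu_\beta\le2Q(R\times R^c)$, and
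$$\mu_\beta(A_3)\le\frac{C\varepsilon}{\beta\sqrt n},\qquad\mu_\beta(A_1)\ge\alpha/4 .\tag{18}$$

We claim that $A_1$ and $A_2$ are at distance at least $\sqrt\beta/2$. Take $x\in A_1$ and $y\in A_2$, and suppose that $f_\beta(x)\ge f_\beta(y)$. The set $R\cap\{f\ge f_\beta(x)\}$ has probability above $3\beta/4$ under $N(x,I)$ and below $\beta/4$ under $N(y,I)$. The $\chi^2$ divergence between these laws is $e^{|x-y|^2}-1$, so Cauchy–Schwarz gives
$$(\beta/2)^2\le(\beta/4)\big(e^{|x-y|^2}-1\big).$$
Hence $|x-y|^2\ge\log(1+\beta)\ge\beta/4$. If $f_\beta(y)>f_\beta(x)$, exchange $x$ with $y$ and $R$ with $R^c$.

Let $\rho(x)=\{1-2\operatorname{dist}(x,A_1)/\sqrt\beta\}_+$. This equals one on $A_1$ and zero on $A_2$, so its gradient vanishes almost everywhere on both sets. By (16) and (18), the measure $\rho\mu_\beta$ has mass at least $\alpha/4$, and is at most $\pi_S$ plus a measure of mass $C\varepsilon/\beta$. By (15), its normalization $p$ satisfies
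$$\Delta_p(u)\le C_\alpha(\varepsilon/\beta+n|u|^2)\le\eta_0+C_\alpha n|u|^2 .$$
Proposition 1, applied to $\mu_\beta$, now gives
$$\min\{\mu_\beta(A_1),\mu_\beta(A_2)\}\le C_\alpha\sqrt{n/\beta}\;\mu_\beta(A_3)\le C_\alpha\varepsilon\beta^{-3/2}.$$
The right side is less than $\alpha/4$, so the minimum is $\mu_\beta(A_2)$. Consequently,
$$M(\beta)\le\mu(R)+\mu_\beta(A_2)+\mu_\beta(A_3)\le1+C_\alpha\varepsilon\beta^{-3/2}.\tag{19}$$

For small $\varepsilon$, we may use (17) at $\beta=\alpha/4$ and (19) at $\beta=\alpha/8$. These verify the hypotheses of Lemma A.6. That lemma and (19), with $\beta=\varepsilon^{4/9}$, give
$$\mu(\mathbb R^d)\le1+C_\alpha\big(\varepsilon\beta^{-3/2}+\beta^{3/4}\big)\le1+C_\alpha\varepsilon^{1/3}.$$
The theorem follows from (2). □
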